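# An Exact Correspondence between μCLP and Predicate Constraints of Bounded Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unno, Satake, Terauchi and Koskinen reduced validity in the fixpoint logic μCLP to satisfiability of the predicate constraints pfwCSP. Over the integers the target is strictly harder than the source, and they asked for a restriction of pfwCSP that captures μCLP. We show that bounded width is such a restriction, level by level. Equip each well-founded predicate with an ordinal rank function. A pfwCSP has width $(k,\ell)$ if local consistency on $k$ unknown values, at most $\ell$ of them ranks, implies satisfiability. We give polynomial-time reductions in both directions between μCLP with positive queries and at most $d$ blocks of inductive predicates, and pfwCSP of width $(k,d+1)$, with the parameters given in unary. They work over every background theory with equality, Booleans and a closed term of each sort. Over linear integer arithmetic, no computable reduction can lower $d+1$ to $d$. We also prove a dichotomy for languages of lexicographic rank comparisons that contain all clauses whose literals share their left argument. Either the language is closed under minimum, has bounded width and is inter-reducible with μCLP, or it is as hard as all of pfwCSP.

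## 1 Introduction

Constrained Horn clauses (CHCs) allow a verifier to generate proof obligations in one tool and solve them in another [5]. They also match a logic exactly, since CHC satisfiability and validity for constraint logic programs reduce to each other. Unno, Satake, Terauchi and Koskinen [1] (see also [2]) extended both sides in order to handle termination and branching-time properties. Their logic μCLP nests inductive and co-inductive predicates. Their constraint language pfwCSP has arbitrary clauses, function variables and well-founded predicate variables. Their main theorem is a sound and complete reduction from μCLP validity to pfwCSP satisfiability. Kura and Unno [3] recently gave another sound and complete reduction, to constraints over parity relations.

The extension loses the converse direction. As observed in [1], results of Tsukada [4] imply that pfwCSP is strictly more expressive than μCLP. The conclusion of [1] therefore asks for a non-syntactic restriction of pfwCSP that captures μCLP.

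We answer this question by strengthening the reduction theorem to a two-way correspondence. The restriction is bounded width, the classical condition that local consistency implies satisfiability [7, 8]. We apply it after adding ordinal ranks for the well-founded predicates. Width $(k,\ell)$ means that it suffices to inspect $k$ unknown values at a time, at most $\ell$ of them ranks. The *level* of a μCLP problem with a positive query is its number of blocks of inductive equations. Over any background theory with equality, Booleans and a closed term of each sort, we prove the following.

1. A problem of level $d$ reduces in polynomial time to a pfwCSP of width $(13(d+1),\,d+1)$ (Theorem 5.1).
2. The $(k,d+1)$-consistency of any pfwCSP reduces to a problem of level $d$, in time polynomial in $k$, $d$ and the size of the pfwCSP (Theorem 6.1). So does the satisfiability of a pfwCSP of width $(k,d+1)$.
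3. Over linear integer arithmetic, the number $d+1$ in item 1 is optimal among all computable reductions (Theorem 7.1).
4. The reduction in item 1 uses only rank comparisons that are closed under minimum. All systems of such comparisons have bounded width. Allowing any one further relation between lexicographic ranks makes them as hard as unrestricted pfwCSP (Theorem 7.2).

Like the reduction theorem of [1], these results concern semantic solutions.

Section 2 illustrates the ideas. Section 3 recalls μCLP, and Section 4 defines width. Sections 5 and 6 give the two reductions, and Section 7 proves optimality. Section 8 discusses earlier work, and Section 9 concludes.

## 2 Overview

### 2.1 Local Consistency with Ranks

Consider the clause $x\ge 0\Rightarrow R(x,x+1)$ over the integers, with $R$ required to be well-founded. It is unsatisfiable, although every finite set of its ground instances is satisfiable. A refuter with bounded memory can still defeat it. He asks for the ranks of $0$ and $1$ and for the truth of $R(0,1)$. He then forgets everything except the rank of $1$, and repeats with $1$ and $2$. The answers would form an infinite descending sequence of ordinals. He stores three values at a time, two of them ranks.

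Some contradictions are not local. With an unknown integer $c$ and an unknown function $F$, take
$$c\ge 0,\qquad 0\le x\le c\Rightarrow 0\le F(x)<c,\qquad 0\le x<y\le c\Rightarrow F(x)\ne F(y).$$
These clauses violate the pigeonhole principle. Against a refuter who stores $k$ values, however, one can answer $c=k$ and keep the stored values of $F$ distinct.

### 2.2 From Fixpoints to Ranks

Our reduction assigns a tuple of ordinals to every instance of a subformula. The comparisons $>_p$ and $\ge_p$ are lexicographic on components $0,\dots,p$. Take
$$X(x)=_\nu Y(x,x);\qquad Y(x,y)=_\mu (y\le 0\wedge X(x+1))\vee Y(x,y-1).$$
The disjunction $u$, with disjuncts $u_1$ and $u_2$, yields the clause $u\ge_1u_1\vee u\ge_1u_2$. The recursive call $u_2$ yields $u_2>_0\iota\vee u_2>_1u'$, where $\iota$ is the query and $u'$ is the called body. The first literal gives up on proving $u_2$, and the second demands progress. In each clause all literals have the same left argument. This lets a refuter follow one path while storing one rank per inductive block.

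### 2.3 From Ranks to Fixpoints

For the converse, ordinals must be removed, because the background theory need not contain them. We let the prover announce only the relative order of the stored ranks. A list of these ranks, rearranged whenever one is forgotten, detects infinite descent through a parity condition. With $d+1$ stored ranks there are only $d$ odd priorities, and they become the $d$ inductive blocks.

## 3 Extended Constraint Logic Programs μCLP

### 3.1 Syntax

As in [1], the background theory is given by a many-sorted structure, of any cardinality. We assume equality at every sort, a Boolean sort with its two constants, and a closed term of every sort to serve as a dummy value. Our translations depend only on the signature.

A *μCLP problem* $(\phi,\mathcal P)$ consists of a closed first-order query $\phi$ and a sequence of equations
$$\mathcal P=(X_1(\tilde x_1)=_{\alpha_1}\phi_1);\ \dots;\ (X_r(\tilde x_r)=_{\alpha_r}\phi_r),\qquad \alpha_i\in\{\mu,\nu\}.$$
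The free term variables of $\phi_i$ are among $\tilde x_i$. The only unknowns are the $X_j$, and they occur positively in the bodies. An equation denotes a least ($\mu$) or greatest ($\nu$) fixpoint, with earlier equations outermost. The problem is *valid* if the resulting predicates satisfy $\phi$.

The De Morgan dual of $\mathcal P$ exchanges $\mu$ and $\nu$ and defines the complements of the $X_j$. Using it as in [1], we assume that the $X_j$ also occur positively in $\phi$. All formulas are in negation normal form.

A *μ-block* is a maximal run of consecutive $\mu$-equations. The *level* of the problem is its number of μ-blocks. The dual problem, with the negated query, is valid exactly when the given one is invalid, and its level is larger by at most one.

Suppose that $p$ μ-blocks begin at or before equation $i$. Its *priority* $q_i$ is $2p-1$ if $\alpha_i=\mu$, and $2p$ otherwise.

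### 3.2 Game Semantics

A parity game is played by Verifier and Falsifier on a graph whose edges carry priorities from a finite set of integers. A player who cannot move loses. Verifier wins an infinite play if the least priority occurring infinitely often is even. She has a single positional strategy that wins from all her winning positions, even in infinitely branching games [10, 11].

The *evaluation game* of a problem of level $d$ has as positions the occurrences of subformulas, with values for their free variables. Verifier chooses at $\vee$ and $\exists$, and Falsifier at $\wedge$ and $\forall$. A background literal ends the play, and Verifier wins if it is true. A call $X_i(\tilde t)$ leads to the body $\phi_i$ with priority $q_i$. All other moves have priority $2d$. The problem is valid if and only if Verifier wins from $\phi$ (see [12], and [13] for equation systems).

We also use the standard formula for winning regions [10, 15].

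**Lemma 3.1.** *Consider a parity game on tuples with priorities in $\{0,\dots,2d\}$. Suppose that first-order formulas $V$ and $E_q$ define Verifier's positions and the moves of priority $q$. Then her winning region is defined by a μCLP of level $d$, constructed in polynomial time.*

*Proof.* For $q=0,\dots,2d$, with $\alpha_q=\mu$ exactly when $q$ is odd, take
$$W_q(\tilde v)=_{\alpha_q}\Big(V(\tilde v)\wedge\bigvee_j\exists\tilde w.\,(E_j(\tilde v,\tilde w)\wedge W_j(\tilde w))\Big)\vee\Big(\neg V(\tilde v)\wedge\bigwedge_j\forall\tilde w.\,(\neg E_j(\tilde v,\tilde w)\vee W_j(\tilde w))\Big).$$
In the evaluation game, a player who claims the wrong owner or an illegal move can be defeated at once. The other plays mirror those of the given game, with extra moves of priority $2d$. Hence $W_0$ is the winning region. ∎

## 4 Predicate Constraint Satisfaction Problems of Bounded Width

A *pfwCSP* $(\mathcal C,\mathcal R)$ consists of a finite set $\mathcal C$ of universally quantified clauses and a set $\mathcal R$ of predicate variables [1]. A clause is a disjunction of literals over predicate variables and a quantifier-free background formula. Terms may contain function variables. Each $R\in\mathcal R$ relates two tuples of the same sorts. A *solution* interprets the unknowns so that all clauses hold and no $R\in\mathcal R$ has an infinite chain $R(\tilde v_0,\tilde v_1),R(\tilde v_1,\tilde v_2),\dots$

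**Definition 4.1.** For each unknown $Z$ and argument tuple $\tilde v$ there is a *cell* $Z(\tilde v)$, which takes values in the result sort of $Z$. Cells of predicate variables are called *atoms*. For each $R\in\mathcal R$ and each tuple $\tilde v$ of the sorts it relates, there is a *rank cell* $\mathrm{rk}_R(\tilde v)$, which takes ordinal values.

A ground instance of a clause is evaluated from the inside out, reading one cell at each occurrence of an unknown. A partial assignment $h$ to cells has a *conflict* if either

- some ground instance reads only cells in $\operatorname{dom}h$ and evaluates to false, or
- $h$ makes some $R(\tilde u,\tilde v)$ true, is defined on both rank cells, and has $h(\mathrm{rk}_R(\tilde u))\le h(\mathrm{rk}_R(\tilde v))$.

**Definition 4.2.** Let $k,\ell\ge1$. A set of cells is *small* if it has at most $k$ members, of which at most $\ell$ are rank cells. A pfwCSP is *$(k,\ell)$-consistent* if there is a nonempty set $\mathcal H$ of conflict-free assignments with small domains such that

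- $\mathcal H$ is closed under restriction, and
- each $h\in\mathcal H$ extends within $\mathcal H$ to every small superset of $\operatorname{dom}h$.

The pfwCSP has *width $(k,\ell)$* if its $(k,\ell)$-consistency implies its satisfiability.

A well-founded relation has an ordinal rank function. Hence a satisfiable pfwCSP is $(k,\ell)$-consistent for all $k$ and $\ell$: take the small restrictions of a solution and its ranks. Consistency persists when $k$ or $\ell$ decreases, so width persists when they increase. As in the classical theory, width is informative for a family of instances, or for one instance over a class of structures.

Given $\mathcal H$, to *add* or *drop* cells means to pass to an extension or a restriction in $\mathcal H$.

## 5 Reduction Algorithm from μCLP to pfwCSP

### 5.1 Ranking Systems

Fix a tuple of sorts and call its values *nodes*. A *nested order* of depth $d$ is a family of relations $>_0,\dots,>_d$ that satisfies
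$$\neg(x>_py)\vee\neg(y>_px),\qquad x>_pz\Rightarrow x>_py\vee y>_pz,\qquad x>_py\Rightarrow x>_{p+1}y\quad(p<d).\tag{1}$$
Thus each $>_p$ is a strict weak order, refined by the next one. We write $x\ge_py$ for $\neg(y>_px)$. We index these *comparisons* by the priorities $-1,\dots,2d$:
$$\trianglerighteq_{2p-1}\ \text{ is }\ >_p,\qquad \trianglerighteq_{2p}\ \text{ is }\ \ge_p .$$

For a linear order $L$, the set $L^{d+1}$ carries the nested order in which $>_p$ compares components $0,\dots,p$ lexicographically. Every finite nested order is induced by a map into $\mathbb N^{d+1}$: let component $p$ of $x$ count the elements $y$ with $x>_py$.

A *shape* $\Theta(z_1,\dots,z_n)$, with $n\ge1$, is a CNF formula whose literals are comparisons between the $z_i$. A *ranking system* of depth $d$ is a pfwCSP whose predicate variables are $>_0,\dots,>_d$, all required to be well-founded. It consists of the clauses (1) and constraints of two kinds.

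- A *shape constraint* is $\varphi(\tilde x)\Rightarrow\Theta(t_1(\tilde x),\dots,t_n(\tilde x))$.
- A *witness constraint* is $s(\tilde x)\ge_pt(\tilde x,F(\tilde x))$, where the function variable $F$ occurs in no other constraint.

Here $\tilde x$ lists all variables of the constraint, and $\varphi,s,t,t_i$ contain no unknowns.

A *pivot clause* is a possibly empty disjunction of comparisons with a common left argument, the *pivot*. A shape is *pivoted* if it is equivalent, in all nested orders, to a conjunction of pivot clauses. A *pivot system* is a ranking system whose shapes are pivoted.

### 5.2 The Reduction

Let $(\phi,\mathcal P)$ have level $d$. We code the positions of its evaluation game as nodes. The term $\langle\psi\rangle$ consists of Boolean tags identifying the occurrence $\psi$, its free variables $\tilde x$, and dummy values as padding. Put $\iota=\langle\phi\rangle$. The pivot system $\mathrm{Rank}(\phi,\mathcal P)$ has depth $d$ and the following constraints.

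| Subformula $\psi$ | Constraints |
|---|---|
| background literal | $\neg\psi\Rightarrow\langle\psi\rangle>_0\iota$ |
| $\psi_1\wedge\psi_2$ | $\langle\psi\rangle\ge_d\langle\psi_1\rangle$ and $\langle\psi\rangle\ge_d\langle\psi_2\rangle$ |
| $\psi_1\vee\psi_2$ | $\langle\psi\rangle\ge_d\langle\psi_1\rangle\vee\langle\psi\rangle\ge_d\langle\psi_2\rangle$ |
| $\forall y.\psi_1$ | $\langle\psi\rangle\ge_d\langle\psi_1\rangle$ |
| $\exists y.\psi_1$ | $\langle\psi\rangle\ge_d\langle\psi_1\rangle[F_\psi(\tilde x)/y]$ |
| $X_i(\tilde t)$ | $\langle\psi\rangle>_0\iota\ \vee\ \langle\psi\rangle\trianglerighteq_{q_i}\langle\phi_i\rangle[\tilde t/\tilde x_i]$ |

**Theorem 5.1.** *For a problem $(\phi,\mathcal P)$ of level $d$, the system $\mathrm{Rank}(\phi,\mathcal P)$ is computable in polynomial time, and the following are equivalent.*

1. *$(\phi,\mathcal P)$ is valid.*
2. *$\mathrm{Rank}(\phi,\mathcal P)$ is satisfiable.*
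3. *$\mathrm{Rank}(\phi,\mathcal P)$ is $(13(d+1),\,d+1)$-consistent.*

We derive the theorem from two lemmas about arbitrary pivot systems. For each shape, fix an equivalent conjunction of pivot clauses. A *demand at a node $v$* is one of the following:

- a ground instance of a shape constraint with $\varphi$ true, together with one of its pivot clauses whose pivot has value $v$;
- a ground instance of a witness constraint in which $s$ has value $v$.

In the *pivot game*, Falsifier moves from a node $v$ to a demand at $v$, with priority $2d$. Verifier then selects a literal of the pivot clause, or a value for $F(\tilde x)$. Either choice determines a comparison $v\trianglerighteq_qw$, and the play moves to $w$ with priority $q$.

The first lemma is the usual construction of a progress measure [10, 14, 15].

**Lemma 5.2.** *If Verifier wins the pivot game from every node, the system is satisfiable.*

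*Proof.* Fix a positional winning strategy. Its choices at witness demands define the function variables. Write $v\to_qw$ if it answers some demand at $v$ with $v\trianglerighteq_qw$.

Let $v\leadsto_pw$ mean that some nonempty path from $v$ to $w$ has all priorities at least $2p-1$ and last priority $2p-1$. This relation is well-founded, because an infinite chain would give a lost play. Define
$$\rho_p(v)=\sup\{\rho_p(w)+1: v\leadsto_pw\}.$$
If $v\to_qw$ and $q\ge2p-1$, then $\rho_p(v)\ge\rho_p(w)$, and the inequality is strict when $q=2p-1$. So $\rho=(\rho_0,\dots,\rho_d)$ satisfies $\rho(v)\trianglerighteq_q\rho(w)$ whenever $v\to_qw$. The nested order induced by $\rho$ is well-founded and meets every demand. ∎

**Lemma 5.3.** *Let $n\ge3$ bound the arities of the shapes in a pivot system of depth $d$. Let $J\subseteq\{0,\dots,d\}$, and suppose that the system is $((n^2+4)(d+1),\,|J|+1)$-consistent. From every node $u$, Verifier has a strategy such that:*

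1. *she can answer every demand;*
2. *in no play is the least priority occurring infinitely often equal to $2p-1$ with $p\in J$;*
3. *the first move of priority $-1$, if there is one, does not lead to $u$.*

*Proof.* Let $\mathcal H$ witness consistency. If $h\in\mathcal H$ is defined on all atoms among a finite set of nodes, then by (1) it describes a nested order on that set.

At the current node $v$, Verifier keeps an assignment $h\in\mathcal H$ and *checkpoints* $c_0,\dots,c_d$. For each $p$, the assignment contains the atom asserting $c_p\ge_pv$. For $p\in J$ it also contains the rank cell of $c_p$ for $>_p$. Initially every checkpoint is $u$.

Given a demand, she adds its function cell, if any, and all atoms among its at most $n$ nodes. There is no conflict, so the constraint instance holds. She can therefore answer with a comparison $v\trianglerighteq_qw$ that is true in $h$. She keeps its atom and drops the other new cells.

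She then treats each $p$ in turn. She adds all atoms among $c_p,v,w$ and distinguishes three cases.

- If $q>2p-1$, then $v\ge_pw$, and so $c_p\ge_pw$. She keeps $c_p$.
- If $q=2p-1$, then $c_p>_pw$. If $p\in J$, she adds the rank cell of $w$, whose value must be smaller than that of $c_p$. She sets $c_p:=w$.
- If $q<2p-1$, she sets $c_p:=w$. If $p\in J$, she replaces the old rank cell by that of $w$.

After each $p$ she drops the cells that are no longer needed.

The checkpoints use at most $2(d+1)$ cells, and the chosen comparison uses one. At most $n^2(d+1)+1$ cells are temporary. The total is at most $(n^2+4)(d+1)$, with at most $|J|+1$ rank cells. So all the extensions exist, which proves item 1.

Suppose that item 2 fails for $p$. Then the third case eventually stops occurring for $p$, while the second occurs infinitely often. The stored ordinal descends forever, which is impossible.

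Finally, $c_0=u$ until the first move of priority $-1$. That move gives $u>_0w$, so $w\ne u$. ∎

*Proof of Theorem 5.1.* The time bound is clear from the table, and (2) implies (3) by Section 4.

The pivot game of $\mathrm{Rank}(\phi,\mathcal P)$ is the evaluation game with extra moves of priority $2d$ and one further option. At a call Verifier may *resign*, by moving to $\iota$ with priority $-1$. At a false literal she must resign.

Assume (1). From $\iota$, Verifier wins without resigning. From any other node she moves arbitrarily until she can resign, then resigns and wins from $\iota$. Before that, each round passes to a proper subformula, so she either gets to resign or Falsifier is stuck. Lemma 5.2 gives (2).

Assume (3), and apply Lemma 5.3 with $n=3$, $J=\{1,\dots,d\}$ and $u=\iota$. Every move of priority $-1$ leads to $\iota$, so the strategy never resigns. It therefore avoids false literals and wins all infinite plays of the evaluation game. This gives (1). ∎

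Taking $J=\{0,\dots,d\}$ in Lemma 5.3 and then applying Lemma 5.2 yields a bound for all pivot systems.

**Corollary 5.4.** *A pivot system of depth $d$ whose shapes have arity at most $n$, where $n\ge3$, has width $((n^2+4)(d+1),\,d+2)$.*

### 5.3 The Width of the Original Reduction

The restriction also covers the constraints generated in [1].

**Proposition 5.5.** *On a problem with $m$ inductive equations, the reduction of [1] produces a pfwCSP of width $(k,m+1)$ for some $k$.*

*Proof.* Let $M$ be the set of indices of the $\mu$-equations. That reduction Skolemizes the bodies and gives $X_j$ extra arguments $(b_i,\tilde y_i)$ for each $i\in M$ with $i<j$. Consider a call $X_l(\tilde t)$ in the body of $X_j(\tilde x)$, counting the query as $j=0$. For $i\in M$ with $i<l$, the call passes

- $(\bot,\text{dummy})$ if $j<i$,
- $(\top,\tilde x)$ if $j=i$,
- $(b_i,\tilde y_i)$ if $j>i$.

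If $l\in M$, the call is conjoined with the guard $R_l(\tilde x,\tilde t)$ when $j=l$, and with $b_l\Rightarrow R_l(\tilde y_l,\tilde t)$ when $j>l$. Here $R_l$ is a well-founded predicate variable. The clauses assert the query and say that each head implies its body.

Let $N$ bound the number of occurrences of unknowns in a transformed body or query. Suppose that $\mathcal H$ witnesses $(N+m+2,\,m+1)$-consistency. We describe a strategy in the evaluation game of the original problem, with the query and bodies in prenex form.

Call $i\in M$ *active* if $X_i$ has been called and no predicate of smaller index has been called since. Inside $X_j$, the active indices are $j$ itself, if $j\in M$, and the $i<j$ with $b_i=\top$. In the latter case $\tilde y_i$ holds the arguments of the latest call to $X_i$. Verifier stores the true atom of the current call. For each active $i$ she also stores the $R_i$-rank of the arguments of the latest call to $X_i$.

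She answers existential quantifiers by adding the Skolem cells. Once all variables have values, she adds the remaining cells of the transformed body, which must then be true. Following true disjuncts, she reaches a true background literal or a true guarded call $X_l(\tilde t)$. If $l\in M$, she adds $\mathrm{rk}_{R_l}(\tilde t)$. If $l$ was already active, the guard forces this rank to be smaller than the stored one. She then drops the cells no longer needed.

If the least index called infinitely often were in $M$, its rank would descend forever. So Verifier wins and the problem is valid. By the completeness of the reduction [1], the pfwCSP is satisfiable. ∎

## 6 Reduction Algorithm from pfwCSP to μCLP

Fix an arbitrary pfwCSP and numbers $k\ge1$ and $\ell=d+1$. A *board* consists of

- a small set of cells, with values for those that are not rank cells;
- a partition of its rank cells into *groups*, which stand for equal ordinals;
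- a linear order on the groups, for which we say *above* and *below*;
- a *list* of all the groups, with places numbered from $1$.

The order of the list is independent of the linear order. Conflicts are defined as in Definition 4.1, with the linear order in place of the comparison of ordinals.

The *board game* starts from the empty board. Verifier loses at a board with a conflict. At any other board, Falsifier makes one of two moves.

**Ask.** He names a new cell, keeping the set small. If it is not a rank cell, Verifier supplies a value. Otherwise she puts it in an existing group, or creates a group for it anywhere in the linear order. A new group goes to the end of the list.

**Erase.** He removes a cell. If this empties a group $A$, then $A$ disappears. Let $i$ be its place, and let $B$ be the group immediately below it, if there is one.

- (E1) If $B$ exists and has a place greater than $i$, then $B$ leaves that place and takes place $i$. The priority is $2i-1$.
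- (E2) Otherwise $A$ is simply deleted from the list. The priority is $2i-2$.

In both cases the gap in the list closes up. All other moves have priority $2d$. Since (E1) requires $i\le d$, the priorities lie in $\{0,\dots,2d\}$.

A group keeps its identity from its creation until it disappears, even when its cells change.

**Theorem 6.1.** *From a pfwCSP and numbers $k\ge1$ and $d\ge0$, one can compute a μCLP problem of level $d$ that is valid if and only if the pfwCSP is $(k,d+1)$-consistent. The time is polynomial in $k$, $d$ and the size of the pfwCSP.*

We show that consistency is equivalent to a win for Verifier in the board game, and then apply Lemma 3.1.

**Lemma 6.2.** *If the pfwCSP is $(k,\ell)$-consistent, Verifier wins the board game.*

*Proof.* She maintains an assignment in $\mathcal H$ on the cells of the board, and groups and orders the rank cells by their ordinals. No conflict arises.

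Suppose that the least priority occurring infinitely often is $2i-1$. From some time on, no group at a place less than $i$ disappears, and the group at place $i$ disappears only by (E1). The occupant of place $i$ then changes infinitely often, each time to a group with a smaller ordinal. This is impossible. ∎

A *descent* in a play is an infinite sequence of groups $A_0,A_1,\dots$ such that, when $A_{j+1}$ is created, $A_j$ is on the board and above it.

**Lemma 6.3.** *Verifier loses every play that contains a descent.*

*Proof.* Let $\tau(t)$ be the member of the descent created most recently at time $t$. It is on the board at time $t$, and it changes infinitely often, always downwards.

Call a group *permanent* if it never disappears. There are at most $\ell$ permanent groups. If $\tau(t)$ is ever equal to or below a permanent group, then it is strictly below that group from its next change onwards. So there is a time $T$ after which each permanent group is either always strictly above $\tau(t)$ or always strictly below it.

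Put a marker on $\tau(T)$. Whenever the marked group disappears, move the marker to the group immediately below it. By induction, this move is possible and the marker is never below $\tau(t)$. Indeed, $\tau(t)$ cannot disappear while it is the latest member of the descent, so a marked group that disappears is strictly above it.

The marker only moves down, so it stays below the permanent groups that are above $\tau$. It also stays above those that are below $\tau$. It therefore never rests on a permanent group, and it moves infinitely often.

By (E1) and (E2), the place of the marked group never increases. From some time on it is a constant $i$. Every later move of the marker is by (E1), with priority $2i-1$, since (E2) would take it to a smaller place. Nor can (E2) occur at a place less than $i$, since that would shift the marked group forward.

Thus $2i-1$ occurs infinitely often, and every smaller even priority occurs finitely often. The least priority occurring infinitely often is odd. ∎

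**Lemma 6.4.** *If Verifier wins the board game, the pfwCSP is $(k,\ell)$-consistent.*

*Proof.* Consider the tree of finite histories that follow a winning strategy. Identify each group with the history at which it is created, and call the length of that history its *birth time*. Write $A\succ B$ if $A$ is above $B$ on some board of the tree.

If $A\succ B$, their birth times differ. The older group is on the board when the younger one is created, and their order is fixed at that moment. This gives a shortcut rule:

> If $A\succ B\succ C$ and $B$ is born later than both $A$ and $C$, then $A\succ C$.

The rule holds because all three groups are on the board when $B$ is created.

We claim that $\succ$ is well-founded. Suppose that $A_0\succ A_1\succ\cdots$. Let $j_0$ be the first index with minimum birth time. Let $j_{s+1}$ be the first index with minimum birth time among those greater than $j_s$. The groups strictly between positions $j_s$ and $j_{s+1}$ are born later than both endpoints. A latest-born one among them is born strictly later than its two neighbours, so the shortcut rule removes it. Repeating this gives $A_{j_s}\succ A_{j_{s+1}}$.

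The birth times of the $A_{j_s}$ are nondecreasing, and consecutive ones differ. Hence each $A_{j_s}$ is on the board when $A_{j_{s+1}}$ is created. These groups form a descent along one branch of the tree, contradicting Lemma 6.3.

Assign each group its ordinal rank under $\succ$. Every board in the tree becomes a partial assignment. It has no conflict, because the board has none and a higher group receives a larger ordinal. Falsifier may always erase a cell, or ask for any cell that keeps the set small, and the other cells retain their values. So these assignments form a family $\mathcal H$ as in Definition 4.2. ∎

*Proof of Theorem 6.1.* It remains to describe the board game by formulas of polynomial size. Code a board by $k$ slots. Each slot has Boolean tags saying whether it is empty, whether it awaits an answer, and which unknown or rank function it refers to. It also has variables for the arguments and the value of each possible kind of cell. Two Boolean $k\times k$ matrices describe the groups, their order and the list.

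A clause causes a conflict exactly when there are values for its variables and for its occurrences of unknowns such that the clause is false and each occurrence matches a slot. This is a first-order formula of polynomial size, and so is the condition on ranks.

The moves are determined by equalities between slot contents and by polynomial-time conditions on the Boolean data. The latter are expressed by circuits with existentially quantified gate values. Lemma 3.1, with the empty board as the argument of the query, gives the required problem. It is correct by Lemmas 6.2 and 6.4. ∎

Neither translation depends on the structure, so Theorems 5.1 and 6.1 give the following answer to the question of [1].

**Corollary 6.5.** *Let $\mathcal K$ be a class of structures as in Section 3.1, and let $d\ge0$. For a property of members of $\mathcal K$, the following are equivalent.*

1. *It is the validity of a μCLP problem of level at most $d$.*
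2. *For some $k$, it is the satisfiability of a pfwCSP that has width $(k,d+1)$ in every member of $\mathcal K$.*

*One can always take $k=13(d+1)$.*

**Remark 6.6.** Finite sets of ground instances do not suffice to refute pfwCSPs [1]. Applying Theorem 6.1, dualization and Theorem 5.1 produces a pfwCSP that is satisfiable exactly when the given one is not $(k,\ell)$-consistent. Any of its solutions certifies that the given pfwCSP is unsatisfiable. Every unsatisfiable pfwCSP of width $(k,\ell)$ has such a certificate.

## 7 Optimality of the Reduction

### 7.1 The Number of Ranks

The next result combines Section 6 with the diagonal argument behind the alternation hierarchy [23, 24].

**Theorem 7.1.** *Work over linear integer arithmetic, and let $d\ge1$. Let $f$ be a computable map from problems of level at most $d$ to pfwCSPs, such that $f(Q)$ is satisfiable exactly when $Q$ is valid. Then there is a problem $Q$ such that $f(Q)$ does not have width $(k,d)$ for any $k$.*

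*Proof.* Suppose otherwise. Then $f(Q)$ is satisfiable exactly when it is $(k,d)$-consistent for all $k$.

Effectively enumerate the pairs $(\phi_n(x),\mathcal P_n)$ of level at most $d-1$ whose query has one free integer variable. Let
$$D=\{n\in\mathbb N:(\phi_n(n),\mathcal P_n)\text{ is invalid}\}.$$
No pair in the enumeration defines $D$ on $\mathbb N$.

The dual $Q_n$ of $(\phi_n(n),\mathcal P_n)$ has level at most $d$, and it is valid exactly when $n\in D$. So $n\in D$ if and only if Verifier wins the board game of $f(Q_n)$ with parameters $(k,d)$ for every $k$.

Form the disjoint union of all these games. For each $n$, add a position at which Falsifier chooses $k$. All priorities can be taken in $\{0,\dots,2(d-1)\}$. Code the added positions by the numbers $2n$ and the others by odd numbers. Since linear integer arithmetic is decidable, ownership and moves are decidable relations on the codes.

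A decidable relation and its complement are both definable by $\nu$-equations. Each is the set of inputs on which some counter machine runs forever, and one equation per control location defines that set. Place these equations before those of Lemma 3.1, and use them for $V$, $\neg V$, $E_j$ and $\neg E_j$. The result has level $d-1$, and the query $W_0(x+x)$ defines $D$. This is a contradiction. ∎

### 7.2 A Dichotomy for Constraint Languages

Identify a shape with the relation it defines on $\mathbb Q^{d+1}$, and order $\mathbb Q^{d+1}$ lexicographically. A shape $\Theta$ is *min-closed* if $x,y\in\Theta$ implies
$$(\min(x_1,y_1),\dots,\min(x_n,y_n))\in\Theta.$$
Truncation commutes with the minimum, so any depth $d$ that covers the comparisons in $\Theta$ gives the same notion. It is decidable, since there are finitely many nested orders on $2n$ points.

For a set $\Gamma$ of shapes, a *$\Gamma$-system* is a ranking system, of any depth, whose shapes belong to $\Gamma$.

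**Theorem 7.2.** *Let $\Gamma$ be a set of shapes that contains all pivot clauses.*

1. *If every shape in $\Gamma$ is min-closed, every $\Gamma$-system has the width given in Corollary 5.4. Satisfiability of $\Gamma$-systems and μCLP validity are then inter-reducible in polynomial time.*
2. *Otherwise, satisfiability of arbitrary pfwCSPs reduces in polynomial time to satisfiability of $\Gamma$-systems.*

*In case 2, over linear integer arithmetic, satisfiability of $\Gamma$-systems is $\Sigma^1_2$-hard and has no computable many-one reduction to μCLP validity. Moreover, some $\Gamma$-system then has no finite width.*

Both cases use the following notion. Given a shape $\Theta$ and an $n$-tuple $m$ over $\mathbb Q^{d+1}$, say that $x\in\Theta$ *attains* $S\subseteq\{1,\dots,n\}$ if $x_j\ge m_j$ for all $j$, and $x_i=m_i$ for all $i\in S$.

**Lemma 7.3.** *A shape is min-closed if and only if it is pivoted.*

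*Proof.* Take two tuples that satisfy a pivot clause, and choose one with the smaller pivot. Passing to the minimum keeps this pivot and can only lower the other arguments. A true literal therefore stays true. So pivoted shapes are min-closed.

Conversely, let $\Theta$ be min-closed and $m\notin\Theta$. Some singleton $\{i\}$ is unattainable, since otherwise $m$ would be the minimum of $n$ members of $\Theta$. Let $K_m$ be the disjunction of all comparisons $z_i\trianglerighteq_qz_j$ that are false at $m$. This pivot clause excludes $m$. It suffices to show that $\Theta$ implies $K_m$, because the finitely many clauses $K_m$ then define $\Theta$.

Suppose that $x\in\Theta$ violates $K_m$. For $N\ge1$, let $g_N$ multiply the positive components of a vector by $N$ and divide its negative components by $N$. Put
$$x'_j=m_i+g_N(x_j-x_i).$$
This transformation is strictly increasing in each component, so it preserves all comparisons. Thus $x'\in\Theta$ and $x'_i=m_i$. We show that $x'_j\ge m_j$ for all large $N$.

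Put $u=x_j-x_i$ and $w=m_j-m_i$. We need $g_N(u)\ge w$. Since $x$ violates $K_m$, every true comparison $x_i\trianglerighteq_qx_j$ also holds at $m$. So if a prefix of $u$ is lexicographically negative, or nonpositive, the same is true of that prefix of $w$.

If $u=w=0$, we are done. Otherwise let $p$ be the first index at which $u$ or $w$ is nonzero.

- If $u_p>0$, then $Nu_p>w_p$ for large $N$.
- If $u_p=0$, then $w_p<0$.
- If $u_p<0$, then $w_p<0$, and $u_p/N>w_p$ for large $N$.

In each case $g_N(u)>w$ for large $N$. So $x'$ attains $\{i\}$, a contradiction. ∎

**Lemma 7.4.** *Let $\Theta$ be a shape of depth $d$ that is not min-closed. Every pfwCSP can be translated in polynomial time into an equisatisfiable ranking system of depth $d+1$ whose shapes are $\Theta$ and pivot clauses.*

*Proof.* Let $m\notin\Theta$ be the minimum of two members of $\Theta$. Every singleton is attainable, and $\{1,\dots,n\}$ is not. Choose a minimal unattainable set $S$. It has at least two elements, say $1$ and $2$. Let $\xi$ attain $S\setminus\{2\}$, and let $\eta$ attain $S\setminus\{1\}$.

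First replace each function variable $F$ of the given pfwCSP by a predicate $G_F$ for its graph. Add the clause $G_F(\tilde x,y)\wedge G_F(\tilde x,y')\Rightarrow y=y'$. Working from the inside out, replace each term $F(\tilde t)$ in a clause by a fresh variable $y$, and add the literal $\neg G_F(\tilde t,y)$ to that clause. It remains to encode the resulting clauses, the totality of each $G_F$, and well-foundedness.

Using tags and padding, introduce the following distinct nodes:

- $e_1,\dots,e_n$;
- $a_i[A]$ and $b_i[A]$, for each atom $A$ and each $i\le n$;
- $w_R[\tilde v]$, for each $R\in\mathcal R$ and each tuple $\tilde v$.

Write $[A]$ for $a_1[A]$ and $[\neg A]$ for $b_1[A]$. The constraints are as follows.

**(a)** $e_i\trianglerighteq_qe_j$, for each $q\le2d$ and each $i,j$ with $m_i\trianglerighteq_qm_j$.

**(b)** For each predicate variable $X$, with $A=X(\tilde x)$:

- $\Theta(a_1[A],\dots,a_n[A])$ and $\Theta(b_1[A],\dots,b_n[A])$;
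- $a_i[A]\ge_de_i$ and $b_i[A]\ge_de_i$, for all $i$;
- $e_i\ge_da_i[A]$ and $e_i\ge_db_i[A]$, for $i\in S\setminus\{1,2\}$;
- $e_2\ge_da_2[A]\vee e_2\ge_db_2[A]$.

**(c)** $\neg\varphi\Rightarrow\bigvee_je_1\ge_d[L_j]$, for each clause $\varphi\vee\bigvee_jL_j$.

**(d)** $e_1\ge_d[G_F(\tilde x,F(\tilde x))]$, for each $F$. This is a witness constraint.

**(e)** For each $R\in\mathcal R$,
$$e_1\ge_dw_R[\tilde x]\qquad\text{and}\qquad w_R[\tilde x]>_{d+1}w_R[\tilde y]\ \vee\ w_R[\tilde x]\ge_d[\neg R(\tilde x,\tilde y)].$$

Suppose that the given pfwCSP has a solution. Realize the finite nested order on the entries of $m,\xi,\eta$ in $\mathbb N^{d+1}$. Map $e_i$ to $m_i$. Map $(a[A],b[A])$ to $(\xi,\eta)$ if $A$ is true, and to $(\eta,\xi)$ otherwise. Append a last component $0$ to all these values. Map $w_R[\tilde v]$ to $m_1$ followed by the $R$-rank of $\tilde v$, and map unused nodes arbitrarily.

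The induced nested order is well-founded and satisfies (a) and (b). For every true literal $L$, the nodes $[L]$ and $e_1$ receive the same value. This gives (c) and (d), and it gives the disjunction in (e) when $R(\tilde x,\tilde y)$ is false. When $R(\tilde x,\tilde y)$ is true, the last component decreases.

Conversely, take a solution of the ranking system. We claim that $e_1\ge_d[A]$ and $e_1\ge_d[\neg A]$ never both hold. If they did, (b) would give one of the two tuples, say $a[A]$, with $e_i\ge_da_i[A]$ for all $i\in S$.

Realize the orders $>_0,\dots,>_d$ on the nodes $e_i$ and $a_i[A]$ in $\mathbb Q^{d+1}$. Every isomorphism between finite subsets of $\mathbb Q^{d+1}$ extends to an automorphism: extend the map on first components to an increasing bijection of $\mathbb Q$, and continue inductively in each fibre. By (a), we may therefore assume that $e_i$ is sent to $m_i$. Then the image of $a[A]$ attains $S$, a contradiction.

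Declare $A$ true when $e_1\ge_d[A]$. By the claim, $e_1\ge_d[L]$ implies that the literal $L$ is true. Hence (c) gives the clauses, and (d) gives totality. If $R(\tilde u,\tilde v)$ is true, then
$$[\neg R(\tilde u,\tilde v)]>_de_1\ge_dw_R[\tilde u].$$
So (e) forces $w_R[\tilde u]>_{d+1}w_R[\tilde v]$, and $R$ is well-founded. ∎

*Proof of Theorem 7.2.* Case 1 follows from Lemma 7.3, Corollary 5.4 and Theorems 5.1 and 6.1. Case 2 is Lemma 7.4.

For the last assertions we recall the complexity gap identified in [4]. Over linear integer arithmetic, pfwCSP satisfiability is in $\Sigma^1_2$, since a solution is a countable object and well-foundedness is $\Pi^1_1$. By Theorem 5.1 and duality, μCLP validity is in $\Pi^1_2$.

Every $\Sigma^1_2$ set has the form
$$\{n:\exists F\in\mathbb N^{\mathbb N}.\ T(n,F)\text{ is well-founded}\},$$
where the tree $T(n,F)$ is uniformly computable from $n$ and the oracle $F$. Horn clauses with a function variable $F$ can simulate the oracle computation and force a well-founded predicate to contain the edges of this tree. So pfwCSP satisfiability is $\Sigma^1_2$-hard. In case 2 the same holds for $\Gamma$-systems, whose satisfiability therefore does not reduce to a $\Pi^1_2$ set.

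If every $\Gamma$-system had some finite width, its satisfiability would be equivalent to $(k,\ell)$-consistency for all $k$ and $\ell$. By Theorem 6.1 this is a $\Pi^1_2$ condition, a contradiction. ∎

## 8 Related Work

The closest work is the reduction of [1, 2] and its game-semantic analysis by Kura and Unno [3], which also covers the incomplete transformation of Kobayashi et al. [6]. Kura and Unno construct their parity relations from progress measures [14]. Our forward reduction also uses progress measures, and we do not claim that idea. These earlier reductions go from fixpoint logic to constraints. To our knowledge, the width bounds, the converse reduction and the two results of Section 7 are new. The complexity gap that motivates them is due to Tsukada [4].

Bounded width and its connection to Datalog and pebble games come from Feder and Vardi [7] and Kolaitis and Vardi [8]. Bodirsky and Dalmau [9] extended the connection to infinite templates. In those settings local consistency is a single greatest fixpoint. Corollary 6.5 shows that, when ordinal values have to be eliminated, each stored ordinal after the first corresponds to one inductive block.

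Abstracting values by their order and searching for descending chains is familiar from size-change termination [17, 18] and from register automata. Exibard, Filiot and Khalimov [16] pass from two-way to one-way chains in constraint sequences, and detect the latter by determinizing a Büchi automaton. Lemma 6.4 uses a tree version of the first step. The list in the board game replaces the second step, and resembles the dynamic naming in Piterman's determinization [19]. The linear order on ranks is what lets us obtain exactly $d$ odd priorities.

Jeavons and Cooper [20] showed that max-closed constraints over a finite ordered domain form a maximal tractable class. Theorem 7.2 is an analogue for infinite systems with well-foundedness. Min-closed relations over $(\mathbb Q,<)$ appear in the classification of Bodirsky and Kára [21], and the depth-zero case of Lemma 7.3 is due to Bodirsky, Chen and Wrona [22]. Bodirsky and Rydval [25] study fixpoint definability of such constraints on finite instances.

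## 9 Conclusion

Bounded width restores, for μCLP, the two-way correspondence that CHCs have with constraint logic programs. Level $d$ corresponds to $d+1$ stored ranks, and over linear integer arithmetic this number cannot be lowered. Over that theory, a language of rank comparisons that contains the pivot clauses reduces to μCLP exactly when it is min-closed, and exactly when all its systems have finite width.

We have not optimized the total number of cells. We also make no claim that solutions lie in a given family of templates. Whether the refutation certificates of Remark 6.6 help solvers in practice remains to be tested.
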